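# Feasible Arm Identification with Limited Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In feasible arm identification, an agent uses $T$ pulls to decide which of $K$ arms have means in a convex set $P\subset\mathbb R^D$. Known algorithms reach an error exponent of order $T/H$, where $H$ is the problem complexity, by computing distances to the boundary of $P$. This is easy when the facets of $P$ are listed, and we ask what can be achieved when they are not. If the agent may solve $Q$ convex programs over $P$, with $\log(KD)\ll\log Q\ll D$, we show that the best exponent is
$$(1+o(1))\,\frac{T}{2H}\left(K^{-1/3}+\Big(\frac{2\log Q}{D}\Big)^{1/3}\right)^{3}.$$
For polytopes given by their vertices, we show that unless NP = RP, no polynomial-time algorithm improves on the worst-case exponent $T/(2KH)$ of uniform allocation by any constant factor, for any fixed $K$.

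## 1. Introduction

In a pure exploration multi-armed bandit (MAB) problem, an agent samples sequentially from $K$ distributions, called arms, and then answers a question about them. Adaptive sampling helps because the agent can concentrate on the arms for which the answer is in doubt. To do so, it must be able to recognize those arms.

Katz-Samuels and Scott (2018) introduced the *feasible arm identification problem*, in which the question is which arms have means in a polyhedron $P=\{x:Ax\le b\}$. Their algorithms recognize doubtful arms by the distance from the empirical mean to the boundary of $P$. The resulting error exponent can exceed that of uniform allocation by a factor of order $K$. Because their guarantee does not involve the number of constraints, they also extend it to convex sets, through an algorithm that they note is computationally inefficient.

Many feasible regions do not come with a short list of constraints. In crowdsourcing, a worker may be acceptable if her accuracy profile is a mixture of the profiles of certified workers. In product testing, a design may be acceptable if some production plan can deliver its metrics. The first region is a convex hull and the second is a projected polyhedron. In both cases a linear program checks feasibility, so uniform allocation is easy to run. However, the distance from an interior point to the boundary is hard to compute. Can an efficient algorithm still obtain the benefit of adaptive sampling?

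Hardness of the distance does not by itself answer this question. A fixed-budget algorithm never reports a distance, has no stopping time, and need not certify its answer. We give three results.

1. We determine, including the leading constant, the best error exponent attainable by solving $Q$ convex programs over $P$ (Theorems 1 and 3, Corollary 1).
2. For polytopes given by vertices, uniform allocation has the best worst-case exponent among polynomial-time algorithms, unless NP = RP (Theorem 2).
3. The loss arises only at high confidence. For error probability $\delta$, a number of convex programs polynomial in $K$, $D$ and $1/\delta$ suffices to match the budget guarantee of the inefficient algorithm (Corollary 2).

The supplementary material, which follows the references, contains the proofs.

## 2. Related Work

Locatelli et al. (2016) studied the scalar thresholding problem and proposed the algorithm APT. The closest work to ours is Katz-Samuels and Scott (2018), whose algorithm MD-APT extends APT to $D$ dimensions. Later work on pure exploration with constraints includes Katz-Samuels and Scott (2019), Faizal and Nair (2022), and Kone et al. (2025). These papers address statistical difficulty. To our knowledge, no computational lower bound for feasible arm identification has been published.

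Computational barriers are known in other sequential problems, including reinforcement learning with linear value functions (Kane et al., 2022) and bandits over general function classes (Brukhim et al., 2025). In those problems, efficient learning fails altogether. Our setting differs in that (i) efficient learning is possible and (ii) we identify the exact fraction of the exponent that is lost. In the opposite direction, Tzeng et al. (2023) showed that a linear optimization oracle suffices for asymptotically optimal fixed-confidence identification in combinatorial semi-bandits.

We use several ideas from computational convexity. Brieden et al. (2001) showed that polynomially many oracle calls approximate the radii of a convex body to a factor of order $\sqrt{D/\log D}$, and no better. Hiding a random spherical cap, and probing along a covering of the sphere, are devices from that literature. Encoding two-prover games as quadratic or norm maximization goes back to Bellare and Rogaway (1995) and Brieden (2002), and Lemma 3(a) is a version of their construction.

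Our reduction also uses the technique of pruning a list of partial assignments, which comes from the study of selective and membership comparable sets (Selman, 1979; Ogihara, 1995). Sivakumar (1999) brought Reed–Solomon list decoding to that subject. Our contribution is to connect these tools to sampling allocations and to derive the sharp tradeoff.

## 3. Setup

Let $[n]=\{1,\dots,n\}$. We write $B^d$ and $\mathcal S^{d-1}$ for the Euclidean unit ball and sphere in $\mathbb R^d$, and $\Phi$ for the standard normal distribution function. Logarithms are natural. A *body* is a compact convex set with nonempty interior. Throughout, $K\ge2$ and $D\ge4$.

An instance consists of a body $P\subset\mathbb R^D$ and $K$ arms with means $\mu_1,\dots,\mu_K\notin\partial P$. An observation $X$ from arm $i$ satisfies
$$\mathbb E\exp\langle u,X-\mu_i\rangle\le\exp(\|u\|^2/2)\quad\text{for all }u\in\mathbb R^D.$$
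Other sub-Gaussian scales follow by rescaling. An instance is *Gaussian* if each arm $i$ is $N(\mu_i,I)$. Let $\hat\mu_{i,n}$ be the average of the first $n$ observations from arm $i$.

An algorithm pulls arm $i$ a total of $N_i$ times, with $\sum_iN_i\le T$, and outputs $\hat S\subset[K]$. We use zero tolerance, so its error probability is
$$\mathrm{err}=\Pr\big(\hat S\ne\{i:\mu_i\in P\}\big).$$
The *margins* and the *complexity* are
$$\Delta(x)=\operatorname{dist}(x,\partial P),\qquad\Delta_i=\Delta(\mu_i),\qquad H=\sum_{i\in[K]}\Delta_i^{-2}.$$

Informally, an algorithm has *price* $\gamma$ if its error decays like $\exp(-T/(2\gamma H))$ on every instance. With unlimited computation, the price is at most a universal constant (Katz-Samuels and Scott, 2018). We make the definition precise in two models.

**Oracle model.** A *query* is a lower semicontinuous convex function $f:\mathbb R^D\to\mathbb R\cup\{\infty\}$. The answer is the least-norm minimizer of $f$ over $P$, or "none" if $f=\infty$ on $P$. Membership, projection, linear optimization, and finding where a ray leaves $P$ each cost one query. The algorithm may be randomized, learns about $P$ only through queries, and is otherwise unrestricted.

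Let $\gamma^*(K,D,Q)$ be the infimum of those $\gamma$ for which there is a constant $A$ such that, for every $T\ge A$, some algorithm making at most $Q$ queries satisfies
$$\mathrm{err}\le A\exp\Big(-\frac{T}{2\gamma H}\Big)$$
on every instance with $K$ arms in dimension $D$.

**Explicit model.** The algorithm is a randomized Turing machine. It receives $K$, $T$ and a description of $P$, and it reads binary digits of its observations. Let $\ell$ be $K+D$ plus the length of the description. The algorithm is *polynomial-time* if it runs in time polynomial in $\ell$ and $T$. It has price $\gamma$ on a class of inputs if, for some constant $c$,
$$\mathrm{err}\le\exp\Big((\ell\log T)^c-\frac{T}{2\gamma H}\Big)\tag{1}$$
for all $T\ge\ell^c$ and all Gaussian instances in the class. This allows prefactors much larger than the $2(\log T+1)K5^D$ in the bound for MD-APT.

Our results are stated in terms of
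$$\Gamma(K,\theta)=\big(K^{-1/3}+\theta^{2/3}\big)^{-3},$$
which lies between $\frac18\min\{K,\theta^{-2}\}$ and $\min\{K,\theta^{-2}\}$.

## 4. Lower Bounds

We begin with the oracle model, where no complexity assumption is needed.

**Theorem 1.** *Let $Q,T\ge1$ and $\bar H>0$, and put*
$$\theta_Q=\min\left\{2,\sqrt{\frac{2\log(3Q)}{D-2}}\right\}.$$
*For every algorithm making at most $T$ pulls and $Q$ queries, there is a Gaussian instance on a polytope with $H\le\bar H$ and*
$$\mathrm{err}\ge\Phi\left(-\sqrt{\frac{T}{\Gamma(K,\theta_Q)\bar H}}-\sqrt{2\log(2K)}\right).$$
*In particular, $\gamma^*(K,D,Q)\ge\Gamma(K,\theta_Q)$.*

The bound applies even if the algorithm knows $\bar H$. With unlimited computation, the dimension enters only the prefactor of the error bound. With a number of queries polynomial in $D$, the exponent itself shrinks by a factor of order $\min\{K,D/\log D\}$.

One might hope to avoid this loss by inspecting a description of $P$. The next result shows that the loss persists.

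**Theorem 2.** *Suppose that $\mathrm{NP}\ne\mathrm{RP}$, and let $\eta\in(0,1)$.*

*(a) For every fixed $K\ge2$, no polynomial-time algorithm has price $(1-\eta)K$ on polytopes given as convex hulls of lists of rational points.*

*(b) There is a family $\mathcal F$ of finitely described bodies for which membership, separation and linear optimization are solvable to accuracy $\xi$ in time polynomial in $\ell$ and $\log(1/\xi)$, and for which the following holds. For every rational $\alpha\in(0,1/2)$, no polynomial-time algorithm has price $(1-\eta)K$ on inputs with $P\in\mathcal F$ and $K=\lceil D^\alpha\rceil$.*

Uniform allocation has every price larger than $K$ (Proposition 1), so both statements are sharp. The best polynomial-time price for a polytope is therefore a universal constant when its facets are listed, and exactly $K$ when its vertices are listed.

The proof extracts information from the allocation. We assign one Boolean formula to each arm, so that an arm is near the boundary exactly when its formula is satisfiable. If only one arm is near the boundary, any algorithm that beats uniform allocation must give that arm more than $T/K$ pulls. The least-pulled arm then points to an unsatisfiable formula, and repeating this step finds satisfying assignments.

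## 5. Algorithms

Our baseline is uniform allocation (UA). It pulls each arm $\lfloor T/K\rfloor$ times and tests each empirical mean for membership in $P$, using $K$ queries.

**Proposition 1.** *Let $\eta\in(0,1)$ and $T\ge K/\eta$. Then UA satisfies*
$$\mathrm{err}\le K(3/\eta)^De^{1/(2\eta)}\exp\Big(-(1-\eta)^4\frac{T}{2KH}\Big),$$
*even if the membership test may err at points within $T^{-1/2}$ of $\partial P$.*

To improve on UA, we need a computable substitute for the margin. For $\theta>0$, call a finite set $\mathcal V\subset\mathcal S^{D-1}$ a *$\theta$-cover* if $\max_{v\in\mathcal V}\langle u,v\rangle\ge\theta$ for every unit vector $u$. Define
$$\tilde\Delta(x)=\begin{cases}\min_{v\in\mathcal V}\max\{t\ge0:x+tv\in P\}&:x\in P,\\ \operatorname{dist}(x,P)&:x\notin P.\end{cases}$$
Computing $\tilde\Delta(x)$ and deciding whether $x\in P$ takes at most $|\mathcal V|+1$ queries. When $P$ is a convex hull or a projected polyhedron, each query is a linear or convex quadratic program.

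---

**Algorithm 1** MD-RAY: Multi-dimensional Ray Probing algorithm

1. **Input:** $K$ arms, body $P$, budget $T$, $\theta$-cover $\mathcal V$, slack $\eta\in(0,1)$.
2. Set $\lambda=\dfrac{K^{-1/3}}{K^{-1/3}+\theta^{2/3}}$, $\;n_0=\Big\lceil\dfrac{(1-\eta)\lambda T}{K}\Big\rceil$, $\;b=\Big\lfloor\dfrac{\eta T}{8K}\Big\rfloor$.
3. Pull each arm $n_0$ times. Set $\hat S=\emptyset$, and set $m_i=L_i=0$ for all $i$.
4. **While** at least $b$ pulls remain:
   - Choose $i\in\arg\min_jL_j$ and pull it $b$ times.
   - Set $m_i\leftarrow m_i+b$ and $x=\hat\mu_{i,n_0+m_i}$.
   - Set $J=\sqrt{m_i}\,\tilde\Delta(x)$ if $m_i<\eta T/8$, and $J=\infty$ otherwise.
   - If $J\ge L_i$, set $L_i\leftarrow J$ and update $\hat S$ so that $i\in\hat S$ exactly when $x\in P$.
5. **Return:** $\hat S$.

---

The index $J$ is modeled on that of APT. Our proof of the sharp constant uses three changes.

- A tuned share of the budget is spent uniformly, and those pulls are left out of the count in the index.
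- Each arm is classified at the time when its index was largest.
- An arm is treated as settled once it has received a fixed share of the budget.

The algorithm does not need to know $H$.

**Theorem 3.** *Let $T\ge8K/\eta$. MD-RAY makes at most $16K(|\mathcal V|+1)/\eta$ queries, and on every instance*
$$\mathrm{err}\le\frac{16K^2}{\eta}\left[\exp\Big(-\frac{(1-\eta)T}{2\Gamma(K,\theta)H}\Big)+5^D\exp\Big(-\frac{\eta^2T}{128H}\Big)\right].$$

The second term has the same form as the bound for MD-APT. The first is the cost of limited computation, and it involves the same function $\Gamma$ as Theorem 1.

**Corollary 1.** *(a) For $Q\ge(64KD)^2$, the price $\gamma^*(K,D,Q)$ is within universal constant factors of $\min\{K,1+D/\log Q\}$.*

*(b) Along any sequence with $\log(KD)=o(\log Q)$ and $\log Q=o(D)$,*
$$\gamma^*(K,D,Q)=(1+o(1))\left(K^{-1/3}+\Big(\frac{2\log Q}{D}\Big)^{1/3}\right)^{-3}.$$

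The first term in Theorem 3 carries no factor $5^D$. As a result, the computational loss matters only when the target error is very small.

**Corollary 2.** *(a) Let $\delta\le1/2$. With a suitable explicit cover, MD-RAY makes $O\big(KD\min\{16^D,(K/\delta)^3\}\big)$ queries and has $\mathrm{err}\le\delta$ whenever*
$$T\ge16K+CH\big(D+\log(K/\delta)\big),$$
*where $C$ is a universal constant.*

*(b) Let $K\ge D$ and $\delta\le(2K)^{-16}$. Suppose that an algorithm with $Q\ge1$ queries and budget $T\le C_0\bar H(D+\log(1/\delta))$ has $\mathrm{err}\le\delta$ on all instances with $H\le\bar H$. Then*
$$\log(3Q)\ge\frac{\min\{D,\log(1/\delta)\}}{80C_0}.$$

The budget in (a) is, up to constants, at most the budget that the existing bound requires for MD-APT. Part (b) shows that the polynomial dependence of the number of queries on $1/\delta$ cannot be removed.

## 6. Analysis

Both lower bounds use a construction that gives each arm its own local geometry inside a single body. Call $C\subset\mathbb R^d$ *$h$-thin* if $C\subset\{x:\langle u,x\rangle\le h\}$ for some unit vector $u$.

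**Lemma 1.** *Let $C_1,\dots,C_K\subset\rho B^d$ be bodies containing $0$. Let $\tau>0$ and $G\ge3K\rho/\tau$. Put $y_j=G(j,j^2)\in\mathbb R^2$, $c_j=(0,y_j)\in\mathbb R^{d+2}$, and*
$$P=\operatorname{conv}\bigcup_{j\in[K]}C_j\times\big(y_j+[-1,1]^2\big).$$
*Then every $c_j$ lies in $P$, and:*

*(i) if $sB^d\subset C_j$ with $s\le1$, then $\Delta(c_j)\ge s$;*

*(ii) if $C_i$ is $h$-thin, then $\Delta(c_i)\le h+\tau$.*

We call $P$ the *gluing* of $C_1,\dots,C_K$. The next lemma quantifies the risk of giving an arm near the boundary no more than the average number of pulls. It moves a single arm across the boundary, as in Locatelli et al. (2016). Optimizing how far the arm is moved produces $\Gamma$.

**Lemma 2.** *Let $g,r>0$. Consider a Gaussian instance with all means in $P$, with $\Delta_i\le gr$, and with $\Delta_j\ge r$ for $j\ne i$. For a given algorithm, let $p=\Pr(i\in\hat S,\ N_i\le T/K)$. Then there is a Gaussian instance on the same body with*
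$$H\le\bar H:=r^{-2}\big(K+(K/g)^{2/3}\big)\quad\text{and}\quad\mathrm{err}\ge\Phi\left(\Phi^{-1}(p)-\sqrt{\frac{T}{\Gamma(K,g)\bar H}}\right).$$

For Theorem 2, the pieces $C_j$ encode formulas. Call a body $C\subset\mathbb R^d$ an *$h$-encoding* of a CNF formula $\phi$ if it contains $(h/\sqrt d)B^d$, is $h$-thin when $\phi$ is satisfiable, and contains $B^d$ when $\phi$ is unsatisfiable.

**Lemma 3.** *(a) Fix a rational $h\in(0,1)$. Given a list of CNF formulas, one can compute in polynomial time $h$-encodings of all of them, in a common dimension, as convex hulls of lists of rational points.*

*(b) Let $\phi$ have $m$ variables and let $q\ge4m^2$ be prime. There is a $(2m/\sqrt q)$-encoding $C_{\phi,q}\subset B^{q^2}$ whose separation problem is solvable in time polynomial in $q$ and the length of $\phi$.*

For the upper bound, we first control the accuracy of $\tilde\Delta$ and the size of covers.

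**Lemma 4.** *For every $x$, we have $\tilde\Delta(x)\ge\Delta(x)$. If $x\in P$, then $x+\theta\tilde\Delta(x)B^D\subset P$.*

**Lemma 5.** *(a) For $0<\theta\le1/2$, there is a $\theta$-cover of size at most $13D^2\log(3D)(1-\theta^2)^{-D/2}$.*

*(b) For $k\in[D]$, there is an explicit $\sqrt{k/(3D)}$-cover of size at most $D16^k$.*

Finally, we show that a misclassified arm must have a large index. Let
$$\mathcal T=\{n_0+kb:k\in\mathbb N,\ 1\le k\le T/b\},\qquad z_1=\frac\eta4\sqrt{T/H},$$
and define the event
$$\Xi_1=\big\{\forall i\in[K],\ \forall n\in\mathcal T:\ \sqrt n\,\|\hat\mu_{i,n}-\mu_i\|<z_1\big\}.$$

**Lemma 6.** *Let $T\ge8K/\eta$. On $\Xi_1$, if MD-RAY misclassifies arm $i$, then the final value of $L_i$ is finite and*
$$L_i^2\,(H-\Delta_i^{-2})>\big((1-\eta)(1-\lambda)+\eta/8\big)T.$$

The proof of Theorem 3 shows that a wrong classification with such an index requires a large deviation of the empirical mean. Hölder's inequality combines the contributions of the two sampling phases.

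## 7. Conclusion

The worst-case benefit of adaptive sampling in feasible arm identification depends on how the feasible region is described. In the oracle model, we found the tradeoff between queries and the error exponent, including its leading constant. For polytopes given by vertices, polynomial-time algorithms cannot improve the worst-case exponent of uniform allocation unless NP = RP.

Our results leave some cases open. In the explicit model, we treat vertex descriptions only for fixed $K$, and general convex bodies only for $K=\lceil D^\alpha\rceil$ with $\alpha<1/2$. Our hard bodies are also elongated and asymmetric. It would be useful to know which structured families without short facet lists admit a constant price.

# Supplementary Material

## A. Standard Results

**Fact 1** (Ball, 1997, Lemma 2.2). If $u$ is uniform on $\mathcal S^{d-1}$, $\|x\|\le1$ and $t\ge0$, then $\Pr(\langle u,x\rangle>t)\le e^{-dt^2/2}$.

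**Fact 2** (Label cover; Arora et al., 1998; Raz, 1998; Feige, 1998). For every $s\in(0,1)$, there are an integer $q$ and a polynomial-time map with the following property. It sends a CNF formula to a biregular bipartite graph $(U,V,E)$ with maps $\pi_e:[q]\to[q]$ for $e\in E$. If the formula is satisfiable, some labeling $\sigma:U\cup V\to[q]$ satisfies $\pi_e(\sigma(u))=\sigma(v)$ on every edge $e=(u,v)$. Otherwise, every labeling satisfies at most a fraction $s$ of the edges.

**Fact 3** (Guruswami and Sudan, 1999, weighted polynomial reconstruction). Let $q$ be prime, let $1\le k<q$, and let $\omega_{a,b}$, for $a,b\in\mathbb F_q$, be nonnegative integers. All polynomials $f$ of degree at most $k$ with $\sum_a\omega_{a,f(a)}>\sqrt k\,\|\omega\|$ can be listed in time polynomial in $q$ and $\sum_{a,b}\omega_{a,b}$.

**Fact 4** (Valiant and Vazirani, 1986). If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable CNF formula with probability at least $1/2$, then NP = RP.

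**Fact 5** (Grötschel et al., 1988, Chapter 4). For bodies with known inner and outer balls, weak membership, weak separation and weak linear optimization are polynomial-time equivalent.

We also use the Gaussian tail bounds
$$e^{-(x+2)^2/2}\le\Phi(-x)\le\tfrac12e^{-x^2/2}\qquad(x\ge0).\tag{2}$$
The left inequality follows by integrating the density over $[x,x+1]$.

For $\xi\in(0,1)$, the sphere $\mathcal S^{D-1}$ has a $\xi$-net of size at most $(1+2/\xi)^D$. Every vector $y$ has inner product at least $(1-\xi)\|y\|$ with some point of the net. The Chernoff bound and a union bound therefore give, for $z\ge0$,
$$\Pr\big(\sqrt n\,\|\hat\mu_{i,n}-\mu_i\|\ge z\big)\le(1+2/\xi)^De^{-(1-\xi)^2z^2/2}.\tag{3}$$

## B. The Oracle Lower Bound

**Proof of Lemma 1.** The $j$th piece contains $c_j$. In case (i), it also contains $c_j+sB^{d+2}$.

For (ii), let $u$ witness that $C_i$ is $h$-thin. Since $0\in C_i$, we have $h\ge0$. Put $v=(2i,-1)$ and $w=(u,\tau v/(3K))$. Then $\|v\|_1\le3K$ and $\langle v,y_j-y_i\rangle=-G(i-j)^2$. A point $x=(x',y)$ of the $j$th piece thus satisfies
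$$\langle w,x-c_i\rangle\le\langle u,x'\rangle+\tau-\frac{\tau G(i-j)^2}{3K}.$$
The right side is at most $h+\tau$ if $j=i$, and at most $\rho+\tau-\rho=\tau$ otherwise. Hence $\langle w,x-c_i\rangle\le h+\tau$ on all of $P$. Since $\|w\|\ge1$, the claim follows. ∎

**Proof of Lemma 2.** Take a supporting hyperplane at a boundary point nearest to $\mu_i$, with outward unit normal $v$. Then $\langle v,x-\mu_i\rangle\le gr$ for all $x\in P$.

Let $t=(g/K)^{1/3}$, and replace $\mu_i$ by $\mu_i'=\mu_i+(g+t)rv$. Since $\operatorname{dist}(\mu_i',P)\ge tr$, the new complexity is at most $r^{-2}(K+t^{-2})=\bar H$.

Let $E=\{i\in\hat S,\ N_i\le T/K\}$. In the new instance, $E$ implies an error. Generate all observations in advance. Then $E$ is determined by the algorithm's randomness, the observations of the other arms, and the first $\lfloor T/K\rfloor$ observations of arm $i$. The two laws of these variables differ only by a shift of a standard Gaussian vector, of norm at most $\sqrt{T/K}\,(g+t)r$. By the Neyman–Pearson lemma, the new probability of $E$ is at least
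$$\Phi\big(\Phi^{-1}(p)-\sqrt{T/K}\,(g+t)r\big).$$
Finally, $g=Kt^3$ gives
$$(g+t)^2r^2\bar H=(1+Kt^2)^3=\big(1+(Kg^2)^{1/3}\big)^3=K/\Gamma(K,g).$$
Substituting this identity proves the lemma. ∎

**Proof of Theorem 1.** Let $d=D-2$ and $\theta_0=\min\{1,\sqrt{2\log(2Q)/d}\}$, so that $\theta_0<\theta_Q$. Choose $\rho>1$ with $h:=\rho\theta_0<\theta_Q$, and put $\tau=\theta_Q-h$. Choose a polytope $C$ with $B^d\subset C\subset\rho B^d$. For $u$ uniform on $\mathcal S^{d-1}$, Fact 1 gives
$$\Pr(\langle u,x\rangle>h)\le\frac1{2Q}\quad\text{for each }x\in C.\tag{4}$$
If $\theta_0=1$, this probability is zero.

Fix $G=3K\rho/\tau$, and let $Y$ be the convex hull of the squares $y_j+[-1,1]^2$. The gluing of $K$ copies of $C$ is $P_0=C\times Y$. Choose $r$ so that $r^{-2}(K+(K/\theta_Q)^{2/3})=\bar H$.

Run the algorithm on the body $rP_0$ with Gaussian arms of means $rc_j$. This instance has $H\le K/r^2\le\bar H$. If its error is at least $1/2$, we are done. Otherwise, $\hat S=[K]$ with probability at least $1/2$. Some arm always receives at most $T/K$ pulls, so there is an $i$ for which
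$$E=\{i\in\hat S,\ N_i\le T/K\}$$
has probability at least $1/(2K)$.

Let $C_u=C\cap\{x:\langle u,x\rangle\le h\}$. Let $P_u$ be the gluing with $C_u$ in position $i$ and $C$ in all other positions. Then
$$C_u\times Y\subset P_u\subset P_0.$$

Run the algorithm on $rP_u$ with the same observations and randomness. If an answer for $rP_0$ is "none" or lies in $rP_u$, the same query has the same answer for $rP_u$. Draw $u$ independently of the run on $rP_0$, and condition on that run. By (4) and a union bound over its answers, the two runs coincide with probability at least $1/2$. Hence there is a fixed $u$ for which $E$ has probability at least $1/(4K)$ on $rP_u$.

By Lemma 1, on $rP_u$ we have $\Delta_i\le\theta_Qr$ and $\Delta_j\ge r$ for $j\ne i$. By (2), $\Phi^{-1}(1/(4K))\ge-\sqrt{2\log(2K)}$. Lemma 2 with $g=\theta_Q$ now gives the error bound. Fixing $\bar H$ and letting $T\to\infty$ gives the bound on $\gamma^*$. ∎

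## C. The Polynomial-Time Lower Bound

**Proof of Lemma 3(a).** Apply Fact 2 with $s=h^2/9$. Let $n=|U|+|V|$ and $\xi=\min\{s,1/q\}$. Define $Z\subset\mathbb R^{nq}$ by the vertex constraints
$$-z_{v,a}\le\xi,\qquad\sum_az_{v,a}\le1\qquad(v\in U\cup V,\ a\in[q])$$
and, for every edge $e=(u,v)$ and all $a,b\in[q]$, the edge constraints
$$z_{u,a}-z_{v,\pi_e(a)}\le\xi,\qquad z_{v,b}-\sum_{a':\pi_e(a')=b}z_{u,a'}\le\xi.$$

If the formula is satisfiable, the indicator vector $z^*$ of a perfect labeling lies in $Z$ and has norm $\sqrt n$.

Suppose the formula is unsatisfiable. Let $z\in Z$ and let $p$ be its positive part. Then $\sum_ap_{v,a}\le1+q\xi\le2$. We can therefore label the vertices independently so that $v$ receives label $a$ with probability at least $p_{v,a}/2$. By Fact 2, the average over edges of
$$S_e=\sum_ap_{u,a}\,p_{v,\pi_e(a)}$$
is at most $4s$.

The edge constraints imply
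$$p_{u,a}\le p_{v,\pi_e(a)}+\xi,\qquad p_{v,b}\le\sum_{a:\pi_e(a)=b}p_{u,a}+\xi.$$
Multiply these by $p_{u,a}$ and $p_{v,b}$ respectively, and sum over labels. This shows that $\sum_ap_{u,a}^2$ and $\sum_bp_{v,b}^2$ are both at most $S_e+2\xi$. Averaging over edges and using biregularity gives $\|p\|^2\le n(4s+2\xi)$. The negative part of $z$ has squared norm at most $nq\xi^2\le n\xi$. Thus $\|z\|^2\le7sn$.

All constraints have positive right sides, so we can write $Z=\{z:\langle w,z\rangle\le1\ \forall w\in W\}$ for a list $W$ of rational vectors. Choose a rational $r>0$ with $7sn\le r^2\le9sn$, and put
$$C=\operatorname{conv}(\{0\}\cup rW).$$

In the satisfiable case, $\langle z^*/\sqrt n,x\rangle\le r/\sqrt n\le h$ on $C$, so $C$ is $h$-thin. In the unsatisfiable case, suppose that $\max_{x\in C}\langle u,x\rangle<1$ for some unit vector $u$. Then $r'u\in Z$ for some $r'>r$, which contradicts $Z\subset rB^{nq}$. So $C$ contains the unit ball.

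To raise the dimension by $k$, take the product with $\operatorname{conv}\{\pm ke_1,\dots,\pm ke_k\}$, which contains $B^k$. This preserves both properties and multiplies the number of points by $2k$. Once all the sets have a common dimension $d$, add the points $\pm he_1,\dots,\pm he_d$ to each list. This again preserves both properties, and it ensures that each set contains $(h/\sqrt d)B^d$. ∎

**Proof of Lemma 3(b).** Index the coordinates by $\mathbb F_q^2$. For $w\in\{0,1\}^m$, let $f_w(X)=\sum_{k=1}^mw_kX^{k-1}$. Define
$$C_{\phi,q}=\Big\{x\in B^{q^2}:\ \sum_{a\in\mathbb F_q}x_{a,f_w(a)}\le2m\ \text{ for every }w\text{ satisfying }\phi\Big\}.$$
Each linear constraint has a normal of length $\sqrt q$. With $h=2m/\sqrt q\le1$, the set therefore contains $hB^{q^2}$. It is $h$-thin if $\phi$ is satisfiable, and it equals $B^{q^2}$ otherwise.

Points outside the unit ball are easy to separate. Given a rational $x\in B^{q^2}$, put $\omega_{a,b}=\lceil q\max\{x_{a,b},0\}\rceil$, so that $\|\omega\|\le2q$. If $x$ violates the constraint for $w$, then
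$$\sum_a\omega_{a,f_w(a)}>2mq\ge\sqrt m\,\|\omega\|.$$
Fact 3 with $k=m$ lists all such polynomials. For each one, check whether it has the form $f_w$ with $w$ satisfying $\phi$, and whether $x$ violates that constraint. ∎

**Proof of Theorem 2.** Let $\mathcal F$ consist of the gluings of bodies $C_{\phi_1,q},\dots,C_{\phi_K,q}$, described by the formulas, the prime $q$, and an integer $G$. By Lemma 3(b) and Fact 5, weak linear optimization over each piece takes polynomial time. The same then holds for their convex hull. A second use of Fact 5 gives the properties claimed for $\mathcal F$.

Suppose that a polynomial-time algorithm has price $\gamma=(1-\eta)K$ in case (a) or (b). We will verify the hypothesis of Fact 4. Let $\phi$ be a uniquely satisfiable formula. By adding variables that are forced to be false, we may assume that it has $m$ variables and length at most $m^2$, with $m$ large.

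*Step 1: the instance.* Suppose we are given formulas $\phi_1,\dots,\phi_K$ on these variables, of length polynomial in $m$. We choose $h$ so that
$$\Gamma(K,2h)=\frac{K}{\big(1+(4Kh^2)^{1/3}\big)^3}\ge(1-\eta/2)K.\tag{5}$$

In case (a), a small rational constant $h$ suffices, and we use Lemma 3(a).

In case (b), fix an integer $k\ge3/(1-2\alpha)$ and a prime $q\in[m^k,2m^k]$. Put $D=q^2+2$, $K=\lceil D^\alpha\rceil$ and $h=2m/\sqrt q$, and use Lemma 3(b). Then $Kh^2=O(m^2q^{2\alpha-1})=O(1/m)$, so (5) holds for large $m$.

In either case, glue the $h$-encodings with $\tau=h$ and an integer $G\ge3K\rho/h$ of polynomial bit length. Give arm $j$ the law $N(c_j,I)$. By Lemma 1, this instance has complexity at most $KD/h^2$. This bound, the input size $\ell$, and
$$\bar H=K+(K/(2h))^{2/3}$$
are all polynomial in $m$.

*Step 2: discarding one formula.* Suppose that $\phi_i$ is the only satisfiable formula. By Lemma 1, $\Delta_i\le2h$ and $\Delta_j\ge1$ for $j\ne i$. Let $p=\Pr(i\in\hat S,\ N_i\le T/K)$ and $\Lambda=(\ell\log T)^c$.

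If $p\ge e^{-m}$, then $\Phi^{-1}(p)\ge-\sqrt{2m}$ by (2). Apply (1) to the instance supplied by Lemma 2 with $r=1$ and $g=2h$. Using (2) once more, we obtain
$$\sqrt{\frac{T}{\gamma\bar H}}\le\sqrt{\frac{T}{\Gamma(K,2h)\bar H}}+\sqrt{2m}+2+\sqrt{2\Lambda}.$$
Since $(1-\eta)^{-1/2}-(1-\eta/2)^{-1/2}\ge\eta/4$, inequality (5) then yields
$$\frac\eta4\sqrt{\frac{T}{K\bar H}}\le\sqrt{2m}+2+\sqrt{2\Lambda}.$$

Take $T$ to be a sufficiently large fixed power of $m$. Then the last inequality fails, so $p<e^{-m}$. With this power large enough, (1) also gives $\Pr(i\notin\hat S)\le e^{-m}$ on the instance of Step 1. Hence
$$\Pr(N_i\le T/K)\le2e^{-m}.$$

The algorithm reads polynomially many digits of its observations. We can therefore simulate its run in polynomial time, to within total variation distance $e^{-m}$. Return the index of a least-pulled arm. That arm has at most $T/K$ pulls, so the returned index differs from $i$ with probability at least $1-3e^{-m}$.

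*Step 3: finding the assignment.* Maintain a list of at most $K-1$ distinct binary prefixes of equal length, starting with the empty prefix. In each of $m$ stages, replace every prefix by its two one-bit extensions. While the list has at least $K$ members, choose $K$ of them and let $\phi_j$ be $\phi$ together with unit clauses imposing the $j$th prefix. Delete the prefix whose index Step 2 returns.

In each call, at most one $\phi_j$ is satisfiable. If none is, the deletion is harmless. If one is, its prefix survives with probability at least $1-3e^{-m}$. There are at most $Km$ calls, so the final list contains the satisfying assignment with probability at least $1-3Kme^{-m}\ge1/2$. Checking the list finds it. By Fact 4, NP = RP, a contradiction. ∎

## D. Upper Bounds

**Proof of Proposition 1.** Let $n=\lfloor T/K\rfloor\ge(1-\eta)T/K$. Misclassifying arm $i$ requires $\|\hat\mu_{i,n}-\mu_i\|\ge\Delta_i-T^{-1/2}$. Since $\Delta_i\ge H^{-1/2}$, it requires
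$$\sqrt n\,\|\hat\mu_{i,n}-\mu_i\|\ge\big(\sqrt{n/H}-1\big)_+.$$
For $x\ge0$, we have $(x-1)_+^2\ge(1-\eta)x^2-1/\eta$. Apply (3) with $\xi=\eta$ and sum over the arms. ∎

**Proof of Lemma 4.** Outside $P$, the two margins agree. For $x\in P$, every ray from $x$ stays in $P$ for distance at least $\Delta(x)$, so $\tilde\Delta(x)\ge\Delta(x)$.

By convexity, $P$ contains $x+\tilde\Delta(x)\operatorname{conv}\mathcal V$. The support function of $\operatorname{conv}\mathcal V$ is at least $\theta$ on the unit sphere, so $\operatorname{conv}\mathcal V\supset\theta B^D$. ∎

**Proof of Lemma 5.** (a) Let $t=\theta+1/D\le3/4$. A cap $\{v:\langle u,v\rangle\ge t\}$ projects onto a $(D-1)$-dimensional ball of radius $\sqrt{1-t^2}$. The area of the sphere is $D\operatorname{vol}(B^D)\le2D\operatorname{vol}(B^{D-1})$. So the normalized measure of the cap is at least
$$\frac{(1-t^2)^{D/2}}{2D}\ge\frac{(1-\theta^2)^{D/2}}{12D}=:p.$$
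Here we used that $-\log(1-x^2)$ has derivative at most $24/7$ on $[0,3/4]$, and that $e^{12/7}<6$.

Take a $(1/D)$-net of the sphere of size at most $(3D)^D$, and draw $N$ independent uniform directions. The probability that they miss the cap around some net point is at most $(3D)^De^{-Np}$. This is less than one for $N=\lfloor13D^2\log(3D)(1-\theta^2)^{-D/2}\rfloor$. If they meet every such cap, they form a $\theta$-cover.

(b) Split the coordinates into $\lceil D/k\rceil\le2D/k$ blocks of size at most $k$. Take all nonzero integer vectors that are supported on one block and have $\ell_1$ norm at most $2k$, and normalize them. Each block contributes at most $2^k\binom{3k}{k}\le16^k$ vectors.

The restriction of a unit vector $u$ to some block has norm at least $\sqrt{k/(2D)}$. Rescale that restriction to have norm $\sqrt k$, and round each coordinate to the nearest integer. The result has $\ell_1$ norm at most $3k/2$. The rounding error has Euclidean norm at most $\sqrt k/2$, so the direction changes by at most $30^\circ$. After normalization, the inner product with $u$ is at least
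$$\tfrac{\sqrt3}{2}\sqrt{k/(2D)}\ge\sqrt{k/(3D)}.$$
∎

**Proof of Lemma 6.** Write $m_j$ and $L_j$ for the final values, and put $H'=H-\Delta_i^{-2}$.

Suppose that $m_i\ge\eta T/8$. Then arm $i$ was classified by its final empirical mean. On $\Xi_1$, the distance from this mean to $\mu_i$ is less than
$$\frac{z_1}{\sqrt{\eta T/8}}=\sqrt{\frac{\eta}{2H}}<\Delta_i,$$
so the classification is correct. Hence a misclassified arm has $m_i<\eta T/8$, and $L_i$ is finite.

Consider $j\ne i$ with $m_j>b$. When arm $j$ was last selected, its record was at most that of arm $i$, and records never decrease. So the index computed after its previous batch was at most $L_i$. Let $x$ be its empirical mean at that time. Lemma 4 and the 1-Lipschitz property of $\Delta$ give
$$L_i\ge\sqrt{m_j-b}\;\tilde\Delta(x)\ge\sqrt{m_j-b}\;\Delta_j-z_1.$$
Thus $m_j\le b+(L_i+z_1)^2\Delta_j^{-2}$, which also holds when $m_j\le b$.

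Fewer than $b$ pulls are left unused, so
$$T-Kn_0-b<\sum_jm_j\le\eta T/8+(K-1)b+(L_i+z_1)^2H'.$$
We have $Kn_0\le(1-\eta)\lambda T+\eta T/8$ and $Kb\le\eta T/8$. With $\beta=(1-\eta)(1-\lambda)$, it follows that
$$(L_i+z_1)^2H'>(\beta+5\eta/8)T.$$
Since $z_1\sqrt{H'}\le(\eta/4)\sqrt T$, we obtain
$$L_i\sqrt{H'/T}>\sqrt{\beta+5\eta/8}-\eta/4>0.$$
Squaring and using $\beta+5\eta/8\le1$ gives $L_i^2H'/T>\beta+\eta/8$. ∎

**Proof of Theorem 3.** Since $T\ge8K/\eta$, we have $Kn_0\le T$ and $b\ge\eta T/(16K)$. There are thus at most $16K/\eta$ batches, which gives the query bound. Likewise, $|\mathcal T|\le16K/\eta$.

For each infeasible arm, let $v_i$ be the unit vector pointing to $\mu_i$ from its projection onto $P$. Then
$$\langle v_i,\mu_i-y\rangle\ge\Delta_i\quad\text{for all }y\in P.\tag{6}$$
Put $z_2=\sqrt{(1-\eta)T/(\Gamma(K,\theta)H)}$. Let $\Xi_2$ be the event that
$$\sqrt n\,\langle v_i,\mu_i-\hat\mu_{i,n}\rangle<z_2$$
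for all infeasible $i$ and all $n\in\mathcal T$. By (3) with $\xi=1/2$, the Chernoff bound, and a union bound,
$$\Pr(\Xi_1^c\cup\Xi_2^c)\le\frac{16K^2}{\eta}\big(5^De^{-z_1^2/8}+e^{-z_2^2/2}\big).$$
This is the claimed bound, so it remains to rule out errors on $\Xi_1\cap\Xi_2$.

Suppose that arm $i$ is misclassified on this event, and put $H'=H-\Delta_i^{-2}$. By Lemma 6, $0<L_i<\infty$. The arm was therefore last classified with some sample size $n=n_0+m\in\mathcal T$ and empirical mean $x$, where $L_i=\sqrt m\,\tilde\Delta(x)$.

*Case 1: $\mu_i\in P$ and $x\notin P$.* Then $L_i\le\sqrt n\,\|x-\mu_i\|<z_1$. So $L_i^2H'<\eta^2T/16<\eta T/8$, contradicting Lemma 6.

*Case 2: $\mu_i\notin P$ and $x\in P$.* By Lemma 4, the point $x+\theta\tilde\Delta(x)v_i$ lies in $P$. Then (6) gives $\langle v_i,\mu_i-x\rangle\ge\Delta_i+\theta\tilde\Delta(x)$. We now apply, in turn, the definition of $\Xi_2$, Hölder's inequality with four factors, and Lemma 6:
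$$\begin{aligned}
z_2^2H&>(n_0+m)\big(\Delta_i+\theta\tilde\Delta(x)\big)^2\big(\Delta_i^{-2}+H'\big)\\
&\ge\Big(n_0^{1/4}+\big(\theta^2L_i^2H'\big)^{1/4}\Big)^4\\
&\ge(1-\eta)T\Big((\lambda/K)^{1/4}+\big((1-\lambda)\theta^2\big)^{1/4}\Big)^4.
\end{aligned}$$
Let $S=K^{-1/3}+\theta^{2/3}$. Then $\lambda/K=K^{-4/3}/S$ and $(1-\lambda)\theta^2=\theta^{8/3}/S$. The last line therefore equals $(1-\eta)TS^3=z_2^2H$, a contradiction. ∎

**Proof of Corollary 1.** Proposition 1 gives $\gamma^*\le K$ whenever $Q\ge K$. If a $\theta$-cover satisfies $16K(|\mathcal V|+1)/\eta\le Q$, then Theorem 3 gives
$$\gamma^*\le\max\Big\{\frac{\Gamma(K,\theta)}{1-\eta},\ \frac{64}{\eta^2}\Big\}.\tag{7}$$

(a) Use $\eta=1/2$ and Lemma 5(b) with $k=\min\{D,\lfloor\log_{16}\sqrt Q\rfloor\}$. The number of queries is at most $64KD16^k\le Q$, and (7) gives $\gamma^*\le\max\{6D/k,256\}$. Together with $\gamma^*\le K$, this is the upper bound. Theorem 1 gives the matching lower bound $\frac18\min\{K,\theta_Q^{-2}\}$.

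(b) Put $\theta_*=\sqrt{2\log(Q)/D}$. Then $\theta_*\to0$ and $\theta_Q/\theta_*\to1$. For $0<c\le1$,
$$\Gamma(K,\theta)\le\Gamma(K,c\theta)\le c^{-2}\Gamma(K,\theta).$$
So Theorem 1 gives $\gamma^*\ge(1-o(1))\Gamma(K,\theta_*)$.

For the upper bound, we may pass to a subsequence on which $K$ is bounded or tends to infinity. If $K$ is bounded, then $\gamma^*\le K=(1+o(1))\Gamma(K,\theta_*)$.

If $K\to\infty$, then $\Gamma(K,\theta_*)\to\infty$. Fix $\eta$ and apply Lemma 5(a) with $\theta^2=(1-\eta)\theta_*^2$. The number of queries is at most $Q^{1-\eta+o(1)}$, which is eventually below $Q$. So (7) eventually gives $\gamma^*\le(1-\eta)^{-2}\Gamma(K,\theta_*)$. Let $\eta\to0$. ∎

**Proof of Corollary 2.** (a) Use $\eta=1/2$ and Lemma 5(b) with $k=\min\{D,\lceil\log(K/\delta)\rceil\}$. Since $\log16<3$, the query bound follows. We have $\Gamma(K,\theta)\le3D/k$ and
$$(D/k)\log(K/\delta)\le D+\log(K/\delta).$$
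So, for a large enough $C$, each term in Theorem 3 is at most $\delta/2$.

(b) Write $s=\log(1/\delta)$ and $\Gamma=\Gamma(K,\theta_Q)$. Theorem 1 and (2) give
$$\sqrt{\frac{T}{\Gamma\bar H}}\ge\sqrt{2s}-\sqrt{2\log(2K)}-2\ge\sqrt{s/2},$$
where the last step uses $K\ge4$ and $s\ge16\log(2K)$. Therefore
$$\frac1\Gamma\ge\frac{s}{2C_0(D+s)}\ge\frac{\min\{D,s\}}{4C_0D}.$$
On the other hand, $K\ge D\ge4$ gives
$$\frac1\Gamma\le4\Big(\frac1K+\theta_Q^2\Big)\le\frac{20\log(3Q)}{D}.$$
Comparing the two displays completes the proof. ∎
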